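# Exact Learning Curves of Long Robust Adaptive Filters: Application to Online Loss Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the learning curve of a long adaptive filter with a robust error nonlinearity, whose parameters may be retuned online by an agent. The regressors come from a tapped delay line with white Gaussian input, the normalized step size does not vanish, and no independence assumption is made. The nonlinearity may be discontinuous and the outliers may have infinite variance, so that sign-LMS and the least-mean-$p$-power method are covered. As the filter length grows, the noise-free a-priori error is proved to become Gaussian, and the filter behaves like a linear one whose gain and noise level solve a Volterra equation. The classical independence theory is shown to give correct equilibria but a wrong transient. As an application, online selection of the loss reduces to a deterministic control problem, and a condition is given under which greedy selection is optimal.

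## I. Introduction

### A. Motivation: How a loss steers a filter

Consider data $y_n=\theta_*^\top x_n+o_n$, where $\theta_*\in\mathbb R^L$ is unknown and $o_n$ models noise and outliers. Robust adaptive filters take the form

$$\theta_{n+1}:=\theta_n+L^{-1}\psi_{\lambda_n}(e_n)\,x_n,\qquad e_n:=a_n+o_n,\qquad a_n:=x_n^\top(\theta_*-\theta_n),\tag{1}$$

where $\lambda_n$ collects the tunable parameters. The least-mean-$p$-power (LMP) method [3] has $\lambda=(\rho,p)$ and

$$\psi_\lambda(e):=\rho p|e|^{p-1}\operatorname{sgn}(e),\qquad p\in[1,2].\tag{2}$$

Akiyama, Vu and Slavakis [1] select $p$ online by reinforcement learning. Behind their design lies a basic question: which learning curve does a given sequence of decisions produce? Their bound on the deviation $\|\theta_n-\theta_*\|^2$ assumes that $\theta_n$ is independent of the recent data.

The classical answer [2], [4], [5] also rests on hypotheses, namely that $a_n$ is Gaussian when $L$ is large and that the regressors are independent. In a tapped delay line, however, consecutive regressors share all but one sample, and $\theta_n$ depends nonlinearly on $L-1$ entries of $x_n$. The second hypothesis is then false, and the first does not follow from the central limit theorem. This paper answers the question without either of them.

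### B. Contributions

**(C1)** Theorem 4 gives the limit of (1) as $L\to\infty$, over a number of iterations proportional to $L$. It proves the Gaussian hypothesis and identifies the learning curve.

**(C2)** The result holds in closed loop. The $\lambda_n$ may be chosen from past data by any rule, provided that their total variation stays bounded.

**(C3)** Theorem 6 computes the leading error of the independence theory. This error persists as $L\to\infty$, even for white input.

**(C4)** Theorem 7 gives a condition under which the shape of the loss can be chosen without look-ahead.

The main tool is a moment method for trees of random Toeplitz matrices whose leaves carry arbitrary martingale differences (Appendix A). All proofs are in the appendices.

## II. The Long-Filter Limit

### A. Notation and preliminaries

Let $(u_i)$ be IID $\mathcal N(0,1)$ and $x_n:=[u_{n+1},\dots,u_{n+L}]^\top$. Let $\theta_0-\theta_*\sim\mathcal N(0,m_0L^{-1}\mathrm{Id})$, with $m_0>0$, be independent of $u$. Fix a positive integer $T$ and put $N:=TL$. Throughout, $Z$ is an independent $\mathcal N(0,1)$ variable, and $C,c>0$ are constants that do not depend on $L$.

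The parameter $\lambda$ ranges over a compact subset $\Lambda$ of a Euclidean space. It also indexes the outlier law $P_\lambda$, so that the environment may change. There is a filtration $(\mathcal F_n)$ such that $u,\theta_0,\theta_*$ are $\mathcal F_0$-measurable, $\lambda_n$ is $\mathcal F_n$-measurable, and $o_n$ is $\mathcal F_{n+1}$-measurable with law $P_{\lambda_n}$ given $\mathcal F_n$. For $o\sim P_\lambda$, define

$$h_\lambda(a):=\mathbb E\,\psi_\lambda(a+o),\qquad s_\lambda(a):=\operatorname{Var}\psi_\lambda(a+o).$$

**Assumptions 1.**

(i) Each $h_\lambda$ is odd, strictly increasing and $\bar\mu$-Lipschitz, with $\bar\mu<2$. Both $h$ and $s$ are continuous in $(\lambda,a)$, and $s>0$.

(ii) The family $[\psi_\lambda(a+o)-h_\lambda(a)]^2$, indexed by $(\lambda,a)$, is uniformly integrable.

(iii) Uniformly in $\lambda$, $h_\lambda'(0)\ge c$ and $|h_\lambda'(a)-h_\lambda'(0)|+|s_\lambda(a)-s_\lambda(0)|\le C|a|$ for a.e. $a$.

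(iv) $\sum_{n<N}\|\lambda_{n+1}-\lambda_n\|\le V$ a.s., for a constant $V$.

For $r\ge0$, the *gain*, *distortion* and *effective noise* are

$$\mu_\lambda(r):=\mathbb E h'_\lambda(rZ),\quad \varsigma_\lambda^2(r):=\mathbb E[h_\lambda(rZ)-\mu_\lambda(r)rZ]^2,\quad \sigma_\lambda^2(r):=\mathbb E s_\lambda(rZ)+\varsigma_\lambda^2(r).$$

Thus $\sigma_\lambda^2+\mu_\lambda^2r^2=\mathbb E\psi_\lambda^2(rZ+o)$.

Vectors are indexed by $\mathbb I:=\{-L,\dots,N-1\}$. Negative indices are *taps* and the others are *times*. Objects defined only on times are extended by zero. Write $x_n/\sqrt L$ as $X_n:=(L^{-1/2}u_{n-j})_{j<0}$, and let

$$H_{nj}:=\begin{cases}X_{nj},&j<0\le n,\\ X_n^\top X_j,&0\le j<n,\\0,&\text{otherwise.}\end{cases}$$

Let $A$ be the time-by-time block of $H$. Notice that $\mathbb EH_{nj}^2\le1/L$.

### B. Prior art on learning curves

Transient analyses of (1) under the Gaussian and independence hypotheses are developed in [4], [5]. Dependent regressors are treated for fixed $L$ and small step size in [6], [7]. For the linear LMS recursion, there are exact moment recursions for short filters [8], [9], and long-filter analyses by Butterweck [10] and Rupp [11]. High-dimensional limits of online learning such as [12] use independent regressors. No rigorous long-filter limit for a nonlinear delay-line filter seems to be available.

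The closest techniques come from approximate message passing [13]–[15]. Those works concern a fixed number of iterations with Lipschitz or polynomial nonlinearities. Here there are $TL$ iterations, $\psi_\lambda$ may jump, and the norm of the data matrix is unbounded as $L\to\infty$.

Several ideas are borrowed: tree and cactus expansions [13], [15], polytope volumes for Toeplitz moments [16], removal of the linear part of a nonlinearity [14], [17], energy relations [2], and analytic vectors [18].

### C. New evolution equations

The first object needed is the squared impulse response of a linear filter. For a Borel $\mu:[0,T)\to[\mu_-,\bar\mu]$, with $\mu_->0$, let $D$ be the diagonal matrix of its averages over the cells $[n/L,(n+1)/L)$, and set

$$M:=\mathrm{Id}+HD,\qquad B:=M^{-1}H,\qquad\gamma:=\mu(2-\mu).$$

**Proposition 2 (Response kernel).** The measures $L^{-1}\sum_{n,j}B_{nj}^2\,\delta_{(n/L,j/L)}$ converge weakly, in probability, to a deterministic density $k_\mu(t,t')$ supported on $-1\le t'<t$. For a.e. $t,t'\ge0$ and all $\epsilon>0$,

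$$\int_{-1}^0k_\mu(t,\cdot)+\int_0^tk_\mu(t,\cdot)\gamma=1,\qquad\int_{(t-\epsilon)_+}^tk_\mu(t,\cdot)\gamma\le C\epsilon,\qquad\int_{t'}^T k_\mu(\cdot,t')\gamma\le1,\tag{3}$$

where $C$ depends only on $\bar\mu$.

*Proof:* See Appendix B.

The proof obtains $k_\mu$ as an $L^1$ limit of linear combinations of polytope volumes. For a Borel schedule $\lambda(\cdot)$, consider

$$q(t)=m_0+\int_0^tk_\mu(t,t')\,[\sigma^2(t')-m_0\gamma(t')]\,dt',\tag{4a}$$

$$\mu(t)=\mu_{\lambda(t)}\big(\sqrt{q(t)}\big),\qquad\sigma(t)=\sigma_{\lambda(t)}\big(\sqrt{q(t)}\big),\tag{4b}$$

$$m(t)=m_0+\int_0^t(\sigma^2-\gamma q).\tag{4c}$$

With the convention $\sigma^2:=m_0$ on $[-1,0)$, (3) turns (4a) into $q(t)=\int_{-1}^t k_\mu(t,\cdot)\sigma^2$.

**Proposition 3 (Well-posedness).** Under Assumptions 1(i)–(iii), system (4) has a unique bounded solution $q\ge0$, up to null sets. Its bound is uniform over schedules. If schedules converge a.e., the corresponding $\sqrt q$ converge in $L^2$.

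*Proof:* See Appendix B.

**Theorem 4 (Exact learning curve).** Under Assumptions 1, let $(q_L,m_L)$ solve (4) for the realized schedule $t\mapsto\lambda_{\lfloor tL\rfloor}$. Then, in probability as $L\to\infty$,

$$\max_{n\le N}\Big|\,\|\theta_n-\theta_*\|^2-m_L(n/L)\Big|\to0,$$

and, for every bounded Lipschitz $\phi$,

$$\max_{n\le N}\Big|\frac1L\sum_{0\le l<n}\phi(a_l)-\int_0^{n/L}\mathbb E\,\phi\big(\sqrt{q_L(t)}\,Z\big)\,dt\Big|\to0.$$

*Proof:* See Appendix C.

The loss and the outlier law therefore act only through the two numbers $\mu$ and $\sigma$. The remainder $\psi_{\lambda_n}(e_n)-\mu a_n$ depends on the input, yet it has the effect of white noise that is independent of the input.

## III. Application to Robust Adaptive Filtering

**Proposition 5 (LMP).** Let the outliers have an even, positive and bounded density $f$, Lipschitz near $0$, with $\mathbb E|o|^{2(p_+-1)}<\infty$ for some $p_+\in[1,2]$. Then (2) satisfies Assumptions 1(i)–(iii) on every compact set of pairs $(\rho,p)$ with

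$$\rho>0,\qquad 1\le p\le p_+,\qquad \rho p\,(2\|f\|_\infty+p-1)<2.$$

*Proof:* See Appendix D.

This covers the sparse outliers of [1], and symmetric $\alpha$-stable outliers for $p_+<1+\alpha/2$. Abrupt changes among finitely many such laws are included by adding an index to $\lambda$. For sign-LMS, (4b) reads $\mu=2\rho f_q(0)$ and $\sigma^2=\rho^2-\mu^2q$, where $f_q$ is the density of $o+\sqrt qZ$.

For a fixed outlier law, Theorem 4 turns the agent's task into deterministic control of (4). With probability tending to one, no agent satisfying Assumption 1(iv) ends below $\inf_{\lambda(\cdot)}m(T)-\epsilon$, for any fixed $\epsilon>0$. By Proposition 3, piecewise-constant open-loop schedules approach this infimum. Feedback therefore brings no asymptotic gain once the outlier law and $m_0$ are known.

## IV. Performance Analysis

For a constant $\lambda$, the independence theory predicts $q=m=m_{\rm ind}$, where

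$$m_{\rm ind}'=\Phi(m_{\rm ind}),\quad m_{\rm ind}(0)=m_0,\qquad\Phi(q):=\mathbb E\psi_\lambda^2(\sqrt qZ+o)-2q\mu_\lambda(\sqrt q).$$

**Theorem 6 (Independence theory).** Let $\lambda$ be constant, $\mu_0:=\mu_\lambda(\sqrt{m_0})$ and $\gamma_0:=\mu_0(2-\mu_0)$. If $\Phi(m_0)=0$, then $q\equiv m\equiv m_0$. In general, for a.e. $t$ as $t\downarrow0$,

$$q(t)-m(t)=-\tfrac12\gamma_0\Phi(m_0)\,t^2+O(t^3),$$

$$m(t)-m_{\rm ind}(t)=-\tfrac16\gamma_0\Phi(m_0)\Phi'(m_0)\,t^3+O(t^4).$$

*Proof:* See Appendix E.

The prediction thus fails for every admissible nonlinearity and step size, unless the filter starts at an equilibrium. When $\Phi(m_0)$ and $\Phi'(m_0)$ are negative, the deviation initially falls faster than predicted.

Next, let all $P_\lambda$ be equal, and define

$$J_\lambda(q):=\frac{\sigma_\lambda^2(\sqrt q)}{\mu_\lambda^2(\sqrt q)},\qquad J_*:=\min_{\lambda\in\Lambda}J_\lambda.$$

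A schedule is called *greedy* if $J_{\lambda(t)}(q(t))=J_*(q(t))$ a.e. along its own solution. This amounts to minimizing the familiar ratio $\mathbb E\psi^2(e)/[\mathbb E\psi'(e)]^2$ [19], [20] under the current law of the observable error. For LMP, the ratio depends on $p$ and not on $\rho$.

**Theorem 7 (Greedy selection).** Let $(q_1,m_1)$ come from a greedy schedule, and $(q_2,m_2)$ from any schedule with the same gain profile $\mu(\cdot)$. If $J_*$ is nondecreasing on an interval containing the values of $q_1$ and $q_2$, then $q_1\le q_2$ a.e. and $m_1\le m_2$ on $[0,T]$.

The monotonicity holds whenever $J_*$ equals, on that interval, the infimum of $\sigma^2/\mu^2$ over all odd nondecreasing $\psi$.

*Proof:* See Appendix F.

Under this condition, only the scalar gain requires long-term planning.

## V. Conclusions

This paper derived the exact learning curve of a long robust delay-line filter under data-driven tuning. The Gaussian hypothesis was proved, and the independence hypothesis was replaced by the Volterra system (4). The theorem concerns convergence in probability over finite horizons, and it gives no rate. It does not cover colored inputs, skewed outliers, non-monotone $h_\lambda$, or policies that switch $p$ at a positive fraction of the samples on the basis of past errors, as the agent of [1] may do.

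## References

[1] Y. Akiyama, M. Vu, and K. Slavakis, "Nonparametric Bellman mappings for reinforcement learning: Application to robust adaptive filtering," arXiv:2403.20020, 2024.

[2] A. H. Sayed, *Adaptive Filters*. Wiley, 2008.

[3] S.-C. Pei and C.-C. Tseng, "Least mean $p$-power error criterion for adaptive FIR filter," *IEEE J. Sel. Areas Commun.*, vol. 12, 1994.

[4] D. L. Duttweiler, "Adaptive filter performance with nonlinearities in the correlation multiplier," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, 1982.

[5] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[6] J. E. Mazo, "On the independence theory of equalizer convergence," *Bell Syst. Tech. J.*, vol. 58, 1979.

[7] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

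[8] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[9] P. Lara, L. D. T. J. Tarrataca, and D. B. Haddad, "Exact expectation analysis of the deficient-length LMS algorithm," arXiv:1810.12865, 2018.

[10] H. J. Butterweck, "Traveling-wave model of long LMS filters," in *Least-Mean-Square Adaptive Filters*. Wiley, 2003, pp. 35–78.

[11] M. Rupp, "Asymptotic equivalent analysis of the LMS algorithm under linearly filtered processes," *EURASIP J. Adv. Signal Process.*, art. 18, 2016.

[12] C. Wang, J. Mattingly, and Y. M. Lu, "Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA," arXiv:1712.04332, 2017.

[13] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.

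[14] R. Dudeja, Y. M. Lu, and S. Sen, "Universality of approximate message passing with semi-random matrices," arXiv:2204.04281, 2022.

[15] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[16] W. Bryc, A. Dembo, and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Ann. Probab.*, vol. 34, 2006.

[17] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[18] E. Nelson, "Analytic vectors," *Ann. of Math.*, vol. 70, 1959.

[19] S. C. Douglas and T. H.-Y. Meng, "Stochastic gradient adaptation under general error criteria," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[20] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv:2403.16688, 2024.

[21] M. W. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, 2007.

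# Appendices

## Appendix A: Tree Expansions

In this appendix, $(\eta_j)_{j\in\mathbb I}$ is any martingale-difference sequence with $|\eta_j|\le\log L$, for a filtration that contains all of $u$ from the start. The following terms are used.

- A *profile* $b$ is a bounded Borel function on $[-1,T)$. It multiplies entry $j$ of a vector by $b(j/L)$.
- *Odd forms* are defined recursively as finite sums of terms $b\eta$ and $b\prod_{i=1}^rHy_i$, where $r$ is odd, the $y_i$ are odd forms, and products are entrywise.
- An *observable* is a finite sum of terms $b\prod_{i=1}^rHy_i$, with odd forms $y_i$ and any $r\ge1$. A *field* has $r=1$ in every term.
- A *word* is a finite sum of matrices $b_0Hb_1\cdots Hb_l$, with $l\ge1$.
- These objects are *elementary* if all their profiles are step functions with rational values and breakpoints.

An observable expands into sums over labeled rooted trees. Leaves carry $\eta$, and every internal node has an odd number of children. Hence every branch has an odd number of leaves below it.

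A branch from label $n$ to label $j$ represents $H_{nj}$. If $j<0$, it is drawn as one edge. If $j\ge0$, then $H_{nj}=L^{-1}\sum_{i<0}u_{n-i}u_{j-i}$, and the branch is drawn as an upper and a lower edge meeting at a vertex with label $i$. The choice of which leaves are taps is regarded as part of the tree.

Each edge $e$ now joins a time to a tap and contributes $L^{-1/2}u_{d_e}$, where $d_e$ is the time label minus the tap label. A labeling is *admissible* if its labels lie in their ranges and every branch has positive *lag* $n-j$. By Wick's formula, an expectation over $u$ is a sum over pairings $\pi$ of the edges and over the admissible solutions of

$$d_e=d_{\pi e}\quad\text{for all }e.\tag{5}$$

**Lemma 8.** Let $\omega_1,\dots,\omega_K$ span a real vector space of dimension $\ell$. Let $S_1,\dots,S_K\subset\{1,\dots,K\}$ be pairwise nested or disjoint, with $\sum_{j\in S_i}\omega_j=-\omega_i$. Then $K\ge2\ell$. If $K=2\ell$, the indices split into pairs with $\omega_j+\omega_{j'}=0$.

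*Proof:* Use induction on $K$. A zero vector can be deleted, which gives strict inequality. Otherwise, take $i$ with $|S_i|$ minimal and let $U:=S_i\cup\{i\}$. Then $|U|\ge2$.

Every $S_j$ contains $S_i$ or misses it, so $\sum_{l\in S_j\setminus U}\omega_l\equiv-\omega_j$ modulo $\omega_i$, for all $j$. The vectors outside $U$ therefore span the quotient by $\omega_i$ and satisfy the hypothesis there. This gives $K-|U|\ge2(\ell-1)$.

If $K=2\ell$, then $|U|=2$. Its vectors are $\omega_i$ and either $-\omega_i$ or $-2\omega_i$, so they differ. By induction, the other indices form pairs with $\omega_j+\omega_{j'}=c_j\omega_i$, and one vector from each pair gives a basis of the quotient. Consequently, $S_j$ contains $j'$, misses $j$, and contains both or neither member of any other pair. In particular, $S_j\cap S_{j'}=\emptyset$.

Suppose that some $c_j\neq0$, and choose such a pair with $|S_j|+|S_{j'}|$ minimal. A pair $\{l,l'\}\subset S_j$ has disjoint sets $S_l,S_{l'}\subset S_j$, so $c_l=0$. The same holds inside $S_{j'}$. Thus the disjoint sets $S_j\cap U$ and $S_{j'}\cap U$ both have sum $-c_j\omega_i\ne0$. The two vectors of $U$ would then be equal, a contradiction. ∎

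A *flow* assigns a real number $\omega_i$ to each leaf of a forest. A branch $\beta$ carries the sum $\omega_\beta$ over the leaves below it. Its upper (or only) edge carries $\omega_e:=\omega_\beta$, and its lower edge carries $-\omega_\beta$. Let $\mathcal Z_\pi$ be the space of flows with $\omega_e+\omega_{\pi e}=0$ for all $e$. For a perfect matching $\tau$ of the leaves, let $\mathcal Z^\tau:=\{\omega:\omega_i+\omega_{\tau i}=0\ \forall i\}$.

**Lemma 9.** Fix the labels of the roots and leaves of a forest with $E$ edges and $K$ leaves. Then (5) has at most $(CL)^{E/2-K+\dim\mathcal Z_\pi}$ admissible solutions. If it has one, then $\dim\mathcal Z_\pi\le K/2$. In case of equality, $\mathcal Z_\pi=\mathcal Z^\tau$ for some $\tau$, and the difference "root label minus leaf label" is the same for matched leaves.

*Proof:* There are $E-K$ unknown labels. A combination $\sum_e\omega_ed_e$ of the equations, with $\omega_e=-\omega_{\pi e}$, is free of unknowns exactly when $\omega$ is a flow. Hence (5) has rank $E/2-\dim\mathcal Z_\pi$, which gives the count.

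Take an admissible solution, $\omega\in\mathcal Z_\pi$ and $c>0$. Paired edges cancel, so

$$0=\sum_{e:|\omega_e|=c}\omega_ed_e=\sum_{\beta:|\omega_\beta|=c}\omega_\beta\operatorname{lag}(\beta).$$

Since lags are positive, for each leaf $i$ there is a branch with $\omega_\beta=-\omega_i$. A real vector space is not a finite union of proper subspaces, so one branch works for all $\omega\in\mathcal Z_\pi$. Apply Lemma 8 to the linear forms $\omega\mapsto\omega_i$ on $\mathcal Z_\pi$. The last claim is the identity $\sum_e\omega_ed_e=0$ for a flow supported on one matched pair. ∎

Glue the leaves of a tree along a matching $\tau$ that respects their types. The result is a connected graph $\Gamma$ with even degrees. Its circulations, that is, the edge functions summing to zero at every vertex, form $\mathcal Z^\tau$. Call $(\tau,\pi)$ *leading* if $\mathcal Z^\tau\subset\mathcal Z_\pi$.

In that case, the indicator of each pair $\mathfrak p$ of $\pi$ is orthogonal to all circulations. It is therefore the gradient of an integer function $\chi_{\mathfrak p}$ on the vertices that vanishes at the root. The solutions of (5) on $\Gamma$ are exactly

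$$n+\sum_{\mathfrak p}d_{\mathfrak p}\chi_{\mathfrak p},\qquad(n,d)\in\mathbb Z^{1+E/2}.\tag{6}$$

Define, with one factor $\eta_j^2$ per glued leaf,

$$S_{\tau,\pi}:=L^{-1-E/2}\sum_{(n,d)\text{ admissible}}\ \prod(\text{profiles})\prod\eta_j^2 .$$

**Lemma 10.** Let $y$ be the observable of one tree with $E$ edges, $K$ leaves and profiles bounded by one. Then, with $C$ depending only on $T$,

$$\mathbb E\Big|\frac1L\sum_ny_n-\sum_{\text{leading}}S_{\tau,\pi}\Big|\le\frac{(CE\log L)^{CE}}{\sqrt L},\qquad|S_{\tau,\pi}|\le C^E\Big(\frac{\|\eta\|^2}L\Big)^{K/2}.\tag{7}$$

Suppose also that $y$ is elementary and that, for a given outcome and subsequence,

$$L^{-1}\sum_j\eta_j^2\,\delta_{j/L}\to\bar s(t)\,dt\quad\text{weakly},\tag{8}$$

with $\bar s$ bounded. Then $S_{\tau,\pi}$ converges to the corresponding integral over real $(t,d)$, with $\bar s$ in place of $\eta^2$.

*Proof:* Write $L^{-1}\sum_ny_n=\sum_{\mathbf j}\Xi(\mathbf j)\prod_i\eta_{j_i}$. Here $\Xi=L^{-1}\sum_n\Xi_n$, and $\Xi_n(\mathbf j)$ sums over the labelings with root $n$ and leaves $\mathbf j$. Group the $\mathbf j$ by their pattern of equal entries, with $K_1$ singletons and $K_2$ larger blocks.

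Given $u$, a sum over $K_1$ increasing labels satisfies $\mathbb E(\sum c_{\mathbf j}\prod\eta_{j_i})^2\le(\log L)^{2K_1}\sum c_{\mathbf j}^2$, by orthogonality in the last label and induction. Fix the labels of the larger blocks, bound their $\eta$'s by $\log L$, and apply Cauchy–Schwarz. The pattern contributes, in $L^1$, at most

$$K!\,(\log L)^K(CL)^{K_2+K_1/2}\big(\operatorname{avg}\mathbb E\,\Xi^2\big)^{1/2},\tag{9}$$

where the average is over the block labels.

Apply Lemma 9 to two copies of the tree. Each pairing contributes at most $C^EL^{-K}$ to $\mathbb E\,\Xi_n\Xi_{n'}$. This suffices if some block has size at least three, because then $K_2+K_1/2\le(K-1)/2$.

After averaging over $n,n'$ and the block labels, a pairing gains another factor $C/L$ unless $\mathcal Z_\pi=\mathcal Z^\tau$ for a $\tau$ that matches leaves within the same copy and the same block. Indeed, in all other cases either the dimension drops or Lemma 9 imposes a nontrivial equation on the averaged labels. No such $\tau$ exists when there is a singleton.

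Only the patterns that are perfect matchings $\tau$ remain. For them, the pairings just singled out do not link the two copies: each edge has an odd number of leaves below it, so some flow of $\mathcal Z_\pi$ supported on its own copy is nonzero on it. Thus $\operatorname{avg}\operatorname{Var}\Xi$ gains the factor $C/L$, and (9) allows $\Xi$ to be replaced by $\mathbb E\Xi$. Lemma 9 for one copy then discards every $\pi$ with $\mathcal Z_\pi\ne\mathcal Z^\tau$. There are at most $(CE)^{CE}$ patterns and pairings in total.

Consider a leading diagram with an admissible labeling. Along an Euler tour from the root, each $\chi_{\mathfrak p}$ is plus or minus the indicator of an interval. The matrix $(\chi_{\mathfrak p}(v))$ is therefore totally unimodular. Its rows at the glued leaves have rank $K/2$, because their kernel has dimension $(E-K)/2$ by the rank computation in Lemma 9.

Hence the root label, the $K/2$ leaf labels and $(E-K)/2$ of the $d_{\mathfrak p}$ are integer coordinates for (6). In these coordinates, dropping the condition that the leaf labels be distinct costs at most $(C\log L)^{CE}/L$, and both parts of (7) follow. Under (8), $S_{\tau,\pi}$ integrates a bounded, a.e. continuous function against product measures with an absolutely continuous weak limit. This proves the last claim. ∎

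For a given $\bar s$, let $\langle y\rangle(t)$ be the sum of these integrals over all leading diagrams, with the root fixed at $t$. The definition extends linearly, and it makes sense for all Borel profiles. By dominated convergence, $\langle y\rangle$ is continuous in $L^1$ under bounded a.e. convergence of the profiles. Applying Lemma 10 to independent $\eta_j$ shows that $\langle y^2\rangle$ is a nonnegative quadratic form.

For a word $W$, using the leaf label as a coordinate gives a bounded kernel $k_W$ with

$$\langle(W\eta)^2\rangle(t)=\int k_W(t,\cdot)\,\bar s .$$

It is a nonnegative quadratic form in $W$, and $k_H=1_{t'<t}$. Put $|W|^2:=\iint k_W$. Lemma 9 gives $\mathbb EW_{nj}^2\le C_W/L$. For elementary $W$, Lemma 10 with independent random signs, averaged given $u$, shows that $L^{-1}\sum W_{nj}^2\delta_{(n/L,j/L)}$ converges to $k_W$, in $L^1$ on each rational rectangle.

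Three facts about leading diagrams will be used.

**(F1)** A *lobe* at a vertex $v$ is a component of $\Gamma-v$ together with its edges to $v$. It has even degrees, so it supports a circulation that is nonzero on all its edges. Hence $\pi$ is leading exactly when it pairs edges within lobes and is leading on each. Given the label of $v$, the integral factorizes over the lobes.

**(F2)** Each $\chi_{\mathfrak p}$ changes across only two edges. Vertices joined by three edge-disjoint paths therefore have *identical* labels, that is, equal in every solution. If a connected subgraph of $\Gamma-v$ sends three edges to $v$, it contains a vertex of degree at least three whose label is identical to that of $v$. To see this, take the median of the three endpoints in a spanning tree of the subgraph.

**(F3)** Link two subtrees hanging from the same node if $\tau$ glues a leaf of one to a leaf of the other. If an admissible labeling exists, each resulting cluster has at most two subtrees. This follows from (F2), since descendants have smaller labels.

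**Lemma 11.** Let $z$ be a field and $\kappa:=\langle z^2\rangle$.

(i) $\langle z^r\rangle=\mathbb E(\sqrt\kappa Z)^r$ for all $r$.

(ii) Let $\varphi_t$ be an odd polynomial whose coefficients are profiles, with $\mathbb E\varphi_t'(\sqrt{\kappa(t)}Z)=0$ a.e. Then, for every word $W$ and profile $b$,

$$\big\langle[W(b\eta+\varphi(z))]^2\big\rangle(t)=\int k_W(t,\cdot)\big[b^2\bar s+\mathbb E\varphi^2(\sqrt\kappa Z)\big].$$

*Proof:* (i) Each subtree of the root has an odd number of leaves. By (F3) the subtrees form pairs, and by (F1) each pair contributes $\kappa$.

(ii) Two paths leave the root and end at $v$ and $v'$. Each endpoint is a leaf or a node carrying a power of $z$. If both are leaves, the term $b^2\bar s$ results.

If both are nodes with identical labels, merge them. The $\chi_{\mathfrak p}$ descend to the merged graph, so these diagrams correspond bijectively to its leading diagrams. The cycle through the root is a lobe. By (F1) and (i), the term $\mathbb E\varphi^2$ results.

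In all other cases the labels of $v$ and $v'$ differ a.e. Consider the region where $v$ has the larger label. Then $v$ is not a leaf, since such a leaf would be glued to a descendant of $v'$. Let $v$ carry $z^r$. All other vertices of degree at least three have smaller labels, so by (F2) each lobe has exactly two edges at $v$.

The lobe of the root thus contains one of the $r$ subtrees of $v$, and the other subtrees form pairs. The dependence on $r$ is through the factor $r\,\mathbb E(\sqrt\kappa Z)^{r-1}$, evaluated at the label of $v$. Summing over the coefficients of $\varphi$ gives $\mathbb E\varphi'(\sqrt\kappa Z)=0$. ∎

Define the event

$$\Omega_L:=\Big\{\max_n\big|\|X_n\|^2-1\big|\le L^{-1/4},\ \|A\|\le\log^3L\Big\}.$$

Its probability tends to one. The first condition is a chi-square tail bound. For the second, the Gaussian Toeplitz matrix $X=(X_{nj})$ has $\mathbb E\|X\|=O(\sqrt{\log L})$ [21], and a dyadic decomposition of the lower triangle gives $\|A\|\le C\|X\|^2\log L$.

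Since $\|A\|$ is not uniformly bounded, passing from polynomials to bounded functions needs the following estimate.

**Lemma 12.** Let $z$ be an elementary field and $b$ an elementary profile. Suppose that $\|\eta\|^2\le CL$ with probability tending to one. Then, with probability tending to one,

$$\|z^r\|^2+\|Hbz^r\|^2\le L(C_zr)^r\quad\text{for all }1\le r\le r_L:=\lceil\log\log L\rceil.\tag{10}$$

The constant $C_z$ depends on $z,b$ only through the trees and the sup norms of the profiles. Let $\sin_\ell$ be the Taylor polynomial of $\sin$ of degree $\ell$. Along any sequence on which (10) and $\Omega_L$ hold,

$$\limsup_L L^{-1/2}\big\|Hb\,[\sin(\xi z)-\sin_\ell(\xi z)]\big\|\le\sum_{r>\ell}\frac{|\xi|^r(C_zr)^{r/2}}{r!}.\tag{11}$$

*Proof:* For $r\le r_L$, the total error in (7) is $L^{-1/2+o(1)}$, and each leading diagram contributes at most $C^r$. It suffices to show that at most $(Cr)^r$ leading diagrams have an admissible labeling. For $z^{2r}$, this follows from (F3) and (F1).

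For $(Hbz^r)^2$, let $v,v'$ be the children of the root. If their labels are identical, merge them and apply (F3). Otherwise, take an admissible labeling in which, say, the label of $v$ is at least that of $v'$. No other vertex of degree at least three has a label identical to that of $v$. By (F2), all but one of the subtrees of $v$ form lobes in pairs.

The remaining subtree has a bounded number of leaves. By (F3), all but a bounded number of the subtrees of $v'$ also form lobes in pairs. The count is therefore at most $C^r(r!!)^2\le(C'r)^r$, which proves (10).

For (11), bound the Taylor terms of order below $r_L$ by (10). The remainder contributes at most $\|A\|\,(C/r_L)^{r_L/2}\to0$. ∎

## Appendix B: Proofs of Propositions 2 and 3

**Lemma 13.** On $\Omega_L$, for large $L$, suppose that $z+Ay=\zeta$ and $y_n^2\le\bar\mu y_nz_n$ for all $n$. Then

$$y^\top z+\max_n\Big\|\sum_{0\le l<n}y_lX_l\Big\|^2\le C\|\zeta\|^2,$$

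where $C$ depends only on $\bar\mu$. The bound on $y^\top z$ also holds with $A^\top$ in place of $A$, and on any interval of times.

*Proof:* The identity $2y^\top Ay=\|\sum y_lX_l\|^2-\sum\|X_l\|^2y_l^2$ and $\bar\mu<2$ give

$$c\,y^\top z+\tfrac12\Big\|\sum y_lX_l\Big\|^2\le y^\top\zeta\le(\bar\mu\,y^\top z)^{1/2}\|\zeta\|.\tag{12}$$

Apply this to every initial segment of times. ∎

Take $y=Dz$ in (12). It follows that, on $\Omega_L$,

$$\|M^{-1}\|\le C,\qquad\|e^{-\vartheta M}\|\le Ce^{-c\vartheta}\ \ (\vartheta\ge0),\qquad\|B\|\le C,\tag{13}$$

with constants that also depend on $\mu_-$. For the last bound, work on the time coordinates and use $M^{-1}A=(\mathrm{Id}-M^{-1})D^{-1}$ and $XX^\top=A+A^\top+\operatorname{diag}(\|X_n\|^2)$.

**Lemma 14.** The limit $k_\mu$ of Proposition 2 exists. For every $\epsilon>0$, there are an elementary $\mu'$ with values in $(0,2)$ and $\|\mu-\mu'\|_{L^2}\le\epsilon$, a partition of $[0,T)$ into rational intervals $I$, and an elementary word $\tilde B=\sum_I1_I\tilde B1_{<I}$ such that

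$$\|k_{\tilde B}-k_\mu\|_{L^1}\le\epsilon,\qquad|H-(\mathrm{Id}+H\mu')\tilde B|\le\epsilon,\qquad|Hb\tilde B|\le C\|b\|_{L^2}^{1/4}.\tag{14}$$

Here $1_{<I}$ indicates all labels before $I$, taps included. The last bound holds for all profiles with $|b|\le2$, and $C$ does not depend on $\epsilon$.

*Proof:* For even $\nu$, let

$$\|Y\|_{[\nu]}:=\limsup_L\big(L^{-1}\mathbb E\,1_{\Omega_L}\operatorname{tr}(YY^\top)^{\nu/2}\big)^{1/\nu}.$$

These seminorms satisfy Hölder's inequality, and $\|W\|_{[2]}=|W|$ for elementary words. On a cycle with $E$ edges, a Wick pairing has at most $(CL)^{1+E/2}$ solutions. Hence a product of $j$ factors $H$, possibly with entries deleted and with diagonal factors bounded by $2$ in between, has $\|\cdot\|_{[\nu]}\le C_\nu^j\,j!$.

Let $Y$ be a polynomial in $M$ times $H$. Then $\|M^jY\|_{[4]}\le C_YC_1^j\,j!$, with $C_1$ independent of $Y$. Fix a rational $\vartheta\in(0,1/C_1)$. By (13) and the integral form of the remainder, the Taylor polynomials of $e^{-\vartheta M}$, applied to $Y$, converge to $e^{-\vartheta M}Y$ in $\|\cdot\|_{[4]}$.

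Repeating this step finitely many times gives a rational polynomial $P$ with $P(0)=1$ and $\|P(M)H\|_{[4]}$ arbitrarily small. Now $M^{-1}(\mathrm{Id}-P(M))H$ is a polynomial in $HD$ times $H$, and it differs from $B$ by $M^{-1}P(M)H$.

In this polynomial, replace $D$ by a nearby elementary $\mu'$, and $H$ by $\sum_I1_IH1_{<I}$ for a fine partition. The changes in the factors $HD$ and $H$ are small in $\|\cdot\|_{[2]}$ and bounded in every $\|\cdot\|_{[\nu]}$, hence small in all of them. This yields $\tilde B$ with $\|B-\tilde B\|_{[4]}$ arbitrarily small.

Consequently, the functions $\sqrt{k_{\tilde B}}$ are Cauchy in $L^2$. Their limit defines $k_\mu$, and the measures of Proposition 2 converge to it. The first two bounds in (14) follow, the second by Hölder's inequality. For elementary $b$,

$$|Hb\tilde B|\le\|Hb\|_{[2]}^{1/4}\,\|Hb\|_{[6]}^{3/4}\,\|\tilde B\|_{[4]},$$

and $\|\tilde B\|_{[4]}\le C$ by (13). This gives the third bound, which extends to Borel $b$ by continuity. ∎

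Since $\mathbb E\tilde B_{nj}^2=O(1/L)$, the convergence to $k_\mu$ also holds against cell averages of bounded Borel functions.

*Proof of Proposition 2:* It remains to prove (3). Fix a row $n$ and put $y_l:=B_{nl}$ for $0\le l<n$. Starting from $\xi_n:=X_n$, define $\xi_l:=\xi_{l+1}-D_{ll}y_lX_l$. The identity $B=H-BDH$ shows that $y_l=X_l^\top\xi_{l+1}$, and that the tap part of the row is $\xi_0$. Hence

$$\|\xi_0\|^2+\sum_{0\le l<n}D_{ll}\big(2-D_{ll}\|X_l\|^2\big)y_l^2=\|X_n\|^2.$$

Its limit is the first part of (3). The same recursion, run forward along a column, gives the third part.

On the window $I=[(n-\epsilon L)_+,n)$, the row satisfies $y_I+A_{II}^\top D_{II}y_I=A_{nI}^\top$. Lemma 13 gives $\sum_ID_{ll}y_l^2\le C\|A_{nI}\|^2$, and $\mathbb E\|A_{nI}\|^2\le\epsilon$. This gives the second part. ∎

*Proof of Proposition 3:* If $|g(a)-g(0)|\le C|a|$, then

$$\tfrac{d}{dr}\mathbb Eg(rZ)=r^{-1}\mathbb E[(g(rZ)-g(0))(Z^2-1)]$$

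is bounded. Hence $\mu_\lambda$ and $\mathbb Es_\lambda(rZ)$ are Lipschitz in $r$. So is $\varsigma_\lambda$, being the norm of an orthogonal projection of $h_\lambda(rZ)$. Thus $\mu_\lambda$ and $\sigma_\lambda$ are positive, jointly continuous, and locally Lipschitz in $r$ uniformly in $\lambda$.

Moreover, $s$ is bounded, $1/\mu_\lambda\le C(1+r)$ by Assumption 1(iii), and $\varsigma_\lambda^2\le\mathbb Eh_\lambda^2(rZ)\le\bar\mu\mu_\lambda r^2$. Therefore

$$\sigma^2/\gamma\le C(1+r^2).\tag{15}$$

For two pairs $(\mu_i,\sigma_i)$, let $q_i:=\int k_{\mu_i}\sigma_i^2$, and let $\Sigma_i$ be the diagonal matrix of cell averages of $\sigma_i$. Then

$$B_1\Sigma_1-B_2\Sigma_2=M_1^{-1}\big[H(\Sigma_1-\Sigma_2)-H(D_1-D_2)B_2\Sigma_2\big].$$

Take Frobenius norms over the rows before $tL$, and use (13) and $\mathbb EH_{nj}^2\le1/L$. On the left, apply the reverse triangle inequality to short groups of rows, let $L\to\infty$, and refine the groups. The result is

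$$\int_0^t|\sqrt{q_1}-\sqrt{q_2}|^2\le C\int_0^t(t-t')\big(|\mu_1-\mu_2|^2+|\sigma_1-\sigma_2|^2\big)\,dt'.\tag{16}$$

Replace $\sqrt q$ by $\min(\sqrt q,R)$ in (4b). By (16), Picard iteration for $\sqrt q$ in $L^2$ gives a unique solution, which is bounded by (3). Let $Q(t)$ be its essential supremum on $[0,t]$, with $Q=0$ for $t<0$. By (3) and (15),

$$Q(t)\le m_0+C[1+Q(t-\epsilon)]+C\epsilon[1+Q(t)],$$

with $C$ independent of $R$ and of the schedule. A small fixed $\epsilon$ bounds $Q(T)$ independently of $R$, so the truncation can be removed. Continuity in the schedule follows from (16) and Gronwall's inequality. ∎

The same proof gives a bounded solution when $\sigma^2$ in (4b) is replaced by

$$\sigma^2(t)=\bar s(t)+\varsigma^2_{\lambda(t)}\big(\sqrt{q(t)}\big),\tag{17}$$

for a prescribed bounded $\bar s\ge0$.

## Appendix C: Proof of Theorem 4

The martingale part of the update is treated as a given input. What remains is a monotone equation, which is stable by Lemma 13. An approximate solution of that equation is then built from trees.

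**Step 1: Decomposition.** Let $\eta^\circ$ equal $\sqrt L(\theta_0-\theta_*)$ on the taps, and let $\eta_n^\circ:=\psi_{\lambda_n}(e_n)-h_{\lambda_n}(a_n)$ on the times. Write $h(a):=(h_{\lambda_n}(a_n))_n$. Then (1) becomes

$$a+Hh(a)+H\eta^\circ=0,\qquad\sqrt L(\theta_n-\theta_*)=\eta^\circ_{<0}+\sum_{0\le l<n}[h(a)_l+\eta_l^\circ]X_l.\tag{18}$$

Given $u$, $\eta^\circ$ is a martingale-difference sequence. Obtain $\eta$ by truncating it at $\frac12\log L$ and recentering conditionally. By Assumption 1(ii), the conditional variances of $\eta^\circ-\eta$ tend to zero uniformly.

By orthogonality and Doob's inequality, replacing $\eta^\circ$ by $\eta$ changes both expressions in (18) by $o(\sqrt L)$ in norm, in probability and uniformly in $n$. Likewise,

$$\max_n\frac1L\Big|\sum_{0\le l<n}[\eta_l^2-s_{\lambda_l}(a_l)]\Big|\to0,\qquad\max_n\frac1L\Big|\sum_{0\le l<n}\eta_ly_l\Big|\to0\tag{19}$$

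in probability. Here $y$ is $z$ or $b\sin(\xi z)$, with $z$ an elementary field, $b$ an elementary profile, and $\xi$ a rational multiple of $\pi$. Indeed, such a $y$ is predictable and $\|y\|^2/L$ is bounded in probability. On the taps, the first limit holds with $m_0$ in place of $s$.

**Step 2: Reduction to one outcome.** The statements of Step 1, the event $\Omega_L$, and the conclusions of (7) and (10) for elementary objects form a countable family. Every subsequence of $L$'s has a further subsequence along which all of them hold almost surely. Fix such an outcome. It suffices to prove the conclusions along some subsequence of any remaining subsequence.

By Helly's theorem, it may be assumed that $\lambda_{\lfloor tL\rfloor}\to\lambda(t)$ for all $t$, and that the cumulative variation of the schedule converges pointwise. By (19), it may also be assumed that (8) holds, with $\bar s$ bounded and equal to $m_0$ on $[-1,0)$.

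Let $(q,\mu,\sigma,m)$ solve (4) with the noise level (17). The rest of the argument is deterministic. Fix $\epsilon>0$, and let $o_\epsilon$ denote quantities whose upper limit in $L$ tends to zero with $\epsilon$.

**Step 3: A polynomial field.** Take $\mu'$ and $\tilde B$ from Lemma 14. Add to $\tilde B$ the word $\epsilon1_{\mathcal E}H1_{[-1,0)}$, where $\mathcal E:=\{t:\int_{-1}^0k_{\tilde B}(t,\cdot)<\epsilon^2/4\}$. This changes the bounds (14) by $O(\epsilon)$. By the triangle inequality, it ensures that $\int_{-1}^0k_{\tilde B}(t,\cdot)\ge\epsilon^2/4$ a.e.

Expand in orthonormal Hermite polynomials:

$$h_{\lambda(t)}\big(\sqrt{q(t)}\,x\big)=\mu(t)\sqrt{q(t)}\,x+\sum_{r=3,5,\dots}c_r(t)\mathrm{He}_r(x).$$

For a degree $\ell_0$, define

$$\tilde\sigma^2:=\bar s+\sum_{r\le\ell_0}c_r^2,\qquad\tilde q(t):=\int k_{\tilde B}(t,\cdot)\tilde\sigma^2,\qquad\varphi_t(x):=\sum_{r\le\ell_0}c_r(t)\mathrm{He}_r\big(x/\sqrt{\tilde q(t)}\big).$$

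By dominated convergence, $\ell_0$ can be chosen so that $\|\sigma^2-\tilde\sigma^2\|_{L^1}+\|q-\tilde q\|_{L^1}=O(\epsilon)$. The function $\tilde q$ is bounded above and away from zero, so the coefficients of $\varphi_t$ are bounded. Set

$$z:=-\tilde Bw,\qquad w:=\eta+\varphi(z).$$

On each interval $I$, $\tilde B$ uses only earlier labels. The recursion therefore defines a field in finitely many steps. Induction over the intervals and Lemma 11(ii) give $\langle z^2\rangle=\tilde q$.

**Step 4: A bounded substitute for $h$.** Lemma 13 needs a comparison vector in the range of $h$, which a polynomial does not provide. For an integer $R$, let $g$ be the odd $4R$-periodic triangular wave equal to $x$ on $[-R,R]$.

Cut $[0,T)$ into equal intervals. Call an interval good if the limiting variation of the schedule over it is less than $\delta$. At most $V/\delta$ intervals are bad, and on them $F_t:=0$. On a good interval with left end $t_0$, let $F_t$ be a fixed $4R$-periodic sine polynomial with rational coefficients, uniformly within $\delta$ of $h_{\lambda(t_0)}\circ g$.

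By compactness, continuity and strict monotonicity, for small $\delta$ and large $L$ there are functions $g_n$ with

$$F_{n/L}(x)=h_{\lambda_n}(g_n(x))\quad\text{for all }n,x.$$

On bad intervals $g_n=0$. On good ones, $\sup_x|g_n(x)-g(x)|$ tends to zero with $\delta$, uniformly in $n$.

Take $R$ large, then $\delta$ small, then the intervals short. Under the measure $dt\otimes\mathcal N(0,\tilde q(t))$, both $F_t-h_{\lambda(t)}$ and the resulting bound on $|g_n(x)-x|$ then have arbitrarily small $L^2$ norm.

**Step 5: The residual.** Let $\Pi_t$ be the Taylor polynomial of $F_t$ of degree $\ell$. Write $\Pi_t(x)=\hat\mu(t)x+\Pi_t^\circ(x)$, where $\hat\mu(t):=\mathbb E\Pi_t'(\sqrt{\tilde q(t)}Z)$. The field $\zeta:=z+H(\eta+\Pi(z))$ satisfies

$$\zeta=\big[H-(\mathrm{Id}+H\mu')\tilde B-H(\hat\mu-\mu')\tilde B\big]w+H(\Pi^\circ-\varphi)(z).$$

By Lemma 11(ii) and (14), with $C$ independent of $\epsilon$,

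$$\int\langle\zeta^2\rangle\le C\epsilon^2+C|H(\hat\mu-\mu')\tilde B|^2+C\int\mathbb E(\Pi^\circ-\varphi)^2(\sqrt{\tilde q}Z).$$

Keep $\epsilon$ fixed, refine Step 4, and take $\ell$ correspondingly large. Then $\hat\mu$ stays bounded and tends in $L^2$ to $\mu_\lambda(\sqrt{\tilde q})$. Also, $\Pi^\circ(\sqrt{\tilde q}Z)$ tends in $L^2$ to the nonlinear Hermite part of $h_\lambda(\sqrt{\tilde q}Z)$.

These two limits are within $O(\sqrt\epsilon)$, in $L^2$, of $\mu'$ and of $\varphi(\sqrt{\tilde q}Z)$, respectively. By the last bound in (14), $F$ can therefore be fixed so that $\int\langle\zeta^2\rangle=o_\epsilon$ for all large $\ell$. Fix such an $\ell$ for which the right side of (11), summed over the terms of $F$, is at most $\epsilon$.

Finally, approximate the profiles of $z$ by elementary ones with no larger sup norms, and keep the definition of $\zeta$. This does not increase $C_z$, and it changes $\langle z^2\rangle$ and $\langle\zeta^2\rangle$ arbitrarily little in $L^1$. Now $\zeta^2$ is a linear combination of elementary observables, so the limits of Step 2 apply. They give

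$$L^{-1}\|z+H(\eta+F(z))\|^2=o_\epsilon.\tag{20}$$

By Lemma 11(i) and the method of moments, the empirical measure of $(n/L,z_n)$ converges, with all moments, to $dt\otimes\mathcal N(0,\langle z^2\rangle(t))$. Moreover, $\|\langle z^2\rangle-q\|_{L^1}=o_\epsilon$.

**Step 6: Comparison with the filter.** Put $a_n':=g_n(z_n)$. Then $h(a')=F(z)$, and $\|a'-z\|^2/L=o_\epsilon$ by Step 4. By (18) and (20), the vector $(a-a')+A[h(a)-h(a')]$ has squared norm $Lo_\epsilon$. Lemma 13 gives

$$\frac1L(a-a')^\top[h(a)-h(a')]+\max_n\frac1L\Big\|\sum_{0\le l<n}[h(a)-h(a')]_lX_l\Big\|^2=o_\epsilon.\tag{21}$$

Fix $R',\delta'>0$. If $|a_n'|\le R'$ and $|a_n-a_n'|\ge\delta'$, the $n$th summand of the first term is at least some $c(R',\delta')>0$. The fraction of $n$ with $|a_n'|>R'$ is at most $C/R'^2$. Letting $\epsilon\to0$ shows that the empirical measure of $(n/L,a_n)$ converges weakly to $dt\otimes\mathcal N(0,q(t))$.

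Since $s$ is bounded and continuous, (19) now gives $\bar s(t)=\mathbb Es_{\lambda(t)}(\sqrt{q(t)}Z)$ a.e. Thus (17) coincides with (4b), and $q$ is the solution of (4) for $\lambda(\cdot)$. By Proposition 3, $\sqrt{q_L}\to\sqrt q$ in $L^2$ and $m_L\to m$ uniformly. This proves the second assertion of the theorem.

For the first, put $y:=\eta+F(z)$. By (18) and (21), $\sqrt L(\theta_n-\theta_*)$ is within $\sqrt L\,o_\epsilon$ of $\eta_{<0}+\sum_{0\le l<n}y_lX_l$, uniformly in $n$. The squared norm of this vector is

$$\|\eta_{<0}\|^2+\sum_{0\le l<n}\big[2y_l(Hy)_l+\|X_l\|^2y_l^2\big].$$

Replace $Hy$ by $-z$ using (20), and remove the cross terms with $\eta$ using (19). After division by $L$, the expression equals, uniformly in $n$,

$$m_0+\int_0^{n/L}\big[\bar s+\mathbb Eh_\lambda^2(\sqrt qZ)-2\mu q\big]+o_\epsilon=m(n/L)+o_\epsilon.$$

Letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Proposition 5

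Uniformly in $a$ and $\lambda$, $|\psi_\lambda(a+o)-\psi_\lambda(a)|\le C(1+|o|^{p_+-1})$. This gives Assumption 1(ii), and the continuity of $h$ and $s$ by dominated convergence. Since $f$ is even and positive, $h_\lambda$ is odd and strictly increasing, and $s>0$.

Next, $h_\lambda'(a)=\int f(e-a)\,d\psi_\lambda(e)$. The measure $d\psi_\lambda$ has mass $2\rho p$ on $[-1,1]$ and density at most $\rho p(p-1)$ outside. This gives the slope bound. The mass of $d\psi_\lambda$ in a fixed neighborhood of zero gives $h_\lambda'(0)\ge c$.

Because $h'$ and $s$ are bounded, the rest of Assumption 1(iii) needs checking only for small $a$. Split $d\psi_\lambda$ by a smooth cutoff supported where $f$ is Lipschitz. The inner part has bounded mass and the outer part has a uniformly Lipschitz density, so $h_\lambda'$ is Lipschitz near zero. Split $d(\psi_\lambda^2)$ in the same way. Its inner part has bounded variation, and its outer density is at most $C(1+|e|^{2p_+-2})$ in absolute value. Hence $s_\lambda$ is Lipschitz near zero as well. ∎

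## Appendix E: Proof of Theorem 6

Put $g:=\sigma^2-m_0\gamma$. If $\Phi(m_0)=0$, then $q\equiv m_0$ makes $g\equiv0$ and solves (4). In general, (3) gives $q(t)=m_0+O(t)$. Hence $\mu(t)=\mu_0+O(t)$ and $g(t)=\Phi(m_0)+O(t)$.

With $W_i:=(AD)^{i-1}A$, the time block of $B$ is

$$W_1-W_2+W_3-W_4+W_5(\mathrm{Id}+DA)^{-1}.$$

Let $k_{ij}$ be the bilinear kernel of $W_i$ and $W_j$. Its diagrams consist of two paths, with $i+j$ branches and $i+j$ variables $d_{\mathfrak p}$ in total. Each branch links the variables of its two edges, which differ by its lag, a number in $(0,t]$. Each variable is used twice, so the links form cycles.

Within one path, a leading pairing can match an upper edge only with a lower edge. Since lags are positive, every cycle must then use both paths. There are at most $\min(i,j)$ cycles, and each has one free position. Therefore

$$\int_0^tk_{ij}(t,\cdot)=O(t^{\max(i,j)}).$$

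By (13) and Cauchy–Schwarz, the remainder term and all pairs with $\max(i,j)\ge3$ contribute $O(t^3)$ to (4a).

It remains to count the other terms. First, $k_{11}=1$. For $k_{12}$ there are two pairings, one for each order in which the two short links subdivide the long one. For $k_{22}$ there are two pairings with two cycles, one for each matching of the branches, and the other pairings contribute $O(t^3)$. In each of these four diagrams, the lags range over a triangle of area $t^2/2$, and each cycle position ranges over a length $1+O(t)$. Thus

$$q(t)=m_0+\int_0^tg+(\mu_0^2-2\mu_0)\Phi(m_0)t^2+O(t^3).$$

On the other hand, (4c) gives

$$m(t)=m_0+\int_0^t[g-\gamma(q-m_0)]=m_0+\int_0^tg-\tfrac12\gamma_0\Phi(m_0)t^2+O(t^3).$$

Subtraction proves the first expansion. Since $m'=\Phi(q)$ and $\Phi$ is smooth on $(0,\infty)$,

$$(m-m_{\rm ind})'=\Phi'(m_0)(q-m)+O(t^3)+O(|m-m_{\rm ind}|).$$

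Integration proves the second. ∎

## Appendix F: Proof of Theorem 7

By (3), $q_i(t)$ is a weighted average of $m_0$ and of past values of $\sigma_i^2/\gamma$. Both $q_i$ therefore lie in a compact subset of $(0,\infty)$, on which $J_*$ is Lipschitz. The two schedules share $k_\mu$, and $\sigma_1^2=\mu^2J_*(q_1)$ while $\sigma_2^2\ge\mu^2J_*(q_2)$. Monotonicity gives

$$(q_1-q_2)_+(t)\le C\int_0^tk_\mu(t,\cdot)\,\gamma\,(q_1-q_2)_+ .$$

By the second part of (3), $(q_1-q_2)_+$ vanishes on successive short intervals. Hence $q_1\le q_2$ and $\sigma_1\le\sigma_2$ a.e. Then (4c) and the third part of (3) give

$$m_2(t)-m_1(t)=\int_0^t(\sigma_2^2-\sigma_1^2)(t')\Big[1-\int_{t'}^tk_\mu(\cdot,t')\gamma\Big]dt'\ge0.$$

For the last claim, let an odd nondecreasing $\psi$ have gain $\mu$ at variance $q+\Delta$. Put $\tilde\psi(e):=\mathbb E\psi(e+\sqrt\Delta Z')$, with $Z'$ an independent standard Gaussian. This function is odd and nondecreasing, and it has gain $\mu$ at variance $q$. For $e=\sqrt qZ+o$, Bessel's inequality gives

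$$\mathbb E\psi^2(e+\sqrt\Delta Z')\ge\mathbb E\tilde\psi^2(e)+\Delta\mu^2 .$$

The effective noise of $\tilde\psi$ at $q$ is thus at most that of $\psi$ at $q+\Delta$, so the infimum is nondecreasing in $q$. ∎
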